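# The Critical Density of Sparse-Plus-Low-Rank Hessians for Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order solvers for entropic-regularized optimal transport (OT) save work by deleting off-diagonal entries of the Hessian, and the sparse-plus-low-rank (SPLR) method compensates for the deletion with a low-rank term. How many entries can a term of rank $r$ replace? We show that the worst case has a sharp threshold: the fraction of entries that must be kept is

$$\rho_r^*=\max_{q\in\{1,2,\dots\}}\frac{3q-2r}{3q^2}=\frac13,\ \frac5{27},\ \frac18,\ \frac7{75},\ \dots\qquad(r=1,2,3,4,\dots),$$

which is asymptotic to $3/(8r)$. At density $(1+\delta)\rho_r^*$, every Hessian has an approximation with relative condition number $O(\delta^{-2})$, uniformly in the dimension, cost, marginals and regularization parameter $\eta$. Below $\rho_r^*$, a one-dimensional problem with quadratic cost forces a condition number exponential in $1/\eta$, whatever entries, low-rank term and shift are chosen. We also determine the thresholds of two rules that select entries by magnitude. The main tool is a sharp theorem on placing landmarks in metric spaces.

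## 1. Introduction

OT compares two positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$ through their cheapest coupling under a cost matrix $M$. Its entropic-regularized version (Cuturi, 2013) is

$$\min_{P\ge0,\ P\mathbf 1_m=a,\ P^T\mathbf 1_n=b}\ \langle P,M\rangle+\eta\sum_{i,j}P_{ij}(\log P_{ij}-1).$$

With $\beta_m=0$ and $x=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{m-1})^T$, the dual problem is to minimize

$$f(x)=\eta\sum_{i,j}T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}.$$

At the minimizer, $T$ is the optimal plan.

The Hessian $H$ of $f$ is dense. The SPLR method of Wang & Qiu (2025) replaces it with

$$B=H_\Omega+L+\tau I,\tag{1}$$

where $H_\Omega$ retains the diagonal of $H$ and a set $\Omega$ of off-diagonal entries, $L$ has low rank, and $\tau\ge0$. Wang and Qiu prove that the spectrum of $H_\Omega$ stays within the range of that of $H$, and they observe that the low-rank term helps when $T$ is dense.

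However, the quality of a search direction depends on the conditioning of $B$ *relative to* $H$, and their bound on the spectral range does not control this uniformly. This leaves open how dense $\Omega$ must be before a rank-$r$ term can repair the rest. In this paper, we answer that question for every $r$.

**Contribution** Our results are the following.

1. We determine the critical density $\rho_r^*$ of model (1). Above it, the relative condition number can be bounded independently of the OT problem. Below it, no bound exists even in a fixed large dimension.
2. We show that keeping the largest entries of each row has critical density $1/(r+1)$. Keeping the largest entries overall, as SPLR does, can require rank proportional to $n$ at every density below one.
3. We prove that every finite metric space has $r$ landmarks such that, for all but a fraction $\rho_r^*$ of pairs, the distance to the landmarks is at most a constant times the distance within the pair. This fraction is optimal.

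**Notation** Let $[n]=\{1,\dots,n\}$, and let $V$ be the disjoint union of the $n$ rows and $m$ columns. The letter $i$ denotes a row and $j$ a column. The inequality $T>0$ is entrywise, and $\preceq$ is the positive semidefinite order. For positive definite matrices, $\kappa(B,H)=\lambda_{\max}(H^{-1}B)/\lambda_{\min}(H^{-1}B)$. Ordered pairs of points include pairs of equal points.

## 2. Related Work

**Hessian sparsification in OT** Sparse Newton methods were developed by Tang et al. (2024) and Tang & Qiu (2024), and were placed inside proximal schemes by Wu et al. (2025) and Pan et al. (2026). Qiu (2026) adapts SPLR to GPUs and also selects the globally largest entries. These works bound absolute approximation errors or the spectrum of the sparsified matrix itself. We know of no earlier threshold for the relative accuracy of (1).

**Preconditioning** Low-rank corrections are studied by Greif & Varah (2006) and Higham & Mary (2019), among others. We use two known ideas from this area: weakly coupled regions create outlying eigenvalues (Vuik et al., 1999), and a trace bound limits the number of outliers (Spielman & Woo, 2009). If entries may be *reweighted*, then $O(n+m)$ of them suffice with no correction (Batson et al., 2012). Our threshold concerns the deletion model (1), which that theorem does not cover.

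**Landmarks in metric spaces** Exceptional fractions of order $1/r$ follow from random landmarks (Thorup & Zwick, 2005) or density nets (Chan et al., 2006). We need the exact fraction. Our proof borrows ball carving (Awerbuch, 1985) and greedy path selection in trees (Steel, 2005). The metric we use is a smoothed version of the effective-resistance embedding (Spielman & Srivastava, 2011).

## 3. Understanding the Trade-off Between Density and Rank

### 3.1. Background

For a scheme $\Omega\subseteq[n]\times[m]$, let $T_\Omega$ agree with $T$ on $\Omega$ and vanish elsewhere. With a tilde denoting removal of the last column,

$$H_\Omega=\eta^{-1}\begin{bmatrix}\mathbf{diag}(T\mathbf 1_m)&\tilde T_\Omega\\ \tilde T_\Omega^T&\mathbf{diag}(\tilde T^T\mathbf 1_n)\end{bmatrix},$$

and $H$ is the case $\Omega=[n]\times[m]$. The *density* of $\Omega$ is $|\Omega|/(nm)$. Pairs in the last column have no effect, and we allow them only for convenience.

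Identify a vector $x=(\alpha,\tilde\beta)$ with the function $z$ on $V$ given by $z_i=\alpha_i$ and $z_j=-\beta_j$, so that $z$ vanishes on column $m$. Then

$$\begin{aligned}\eta\,x^THx&=E(z):=\sum_{i,j}T_{ij}(z_i-z_j)^2,\\ \eta\,x^TH_\Omega x&=E_\Omega(z):=\sum_{(i,j)\in\Omega}T_{ij}(z_i-z_j)^2+\sum_{(i,j)\notin\Omega}T_{ij}(z_i^2+z_j^2).\end{aligned}\tag{2}$$

Thus $H\preceq2H_\Omega$ always holds. The difficulty is the reverse inequality, since a deleted entry charges even those functions that are constant across it.

**Definition 3.1** (Best attainable conditioning). Let $\kappa_r(T,\Omega)$ be the infimum of $\kappa(B,H)$ over all positive definite matrices (1) with $L$ symmetric, $\operatorname{rank}L\le r$ and $\tau\ge0$.

### 3.2. The critical density

Define $\rho_r^*$ as in the abstract. We have

$$\frac3{8r}-\frac{3q-2r}{3q^2}=\frac{(3q-4r)^2}{24rq^2}.$$

The integer $q$ nearest to $4r/3$ satisfies $q\ge r$ and $|3q-4r|\le1$, so

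$$\frac1{3r}\le\frac3{8r}\Big(1-\frac1{9r^2}\Big)\le\rho_r^*\le\frac3{8r}.\tag{3}$$

**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold for every $r\ge1$.*

*(a) For all $n,m$, all $T>0$ and all $0<\delta\le1$, some scheme of density at most $(1+\delta)\rho_r^*$ satisfies*

$$\kappa_r(T,\Omega)\le C\,\delta^{-1}\min\{r,\delta^{-1}\}.$$

*Moreover, some scheme of density at most $\rho_r^*$ satisfies $\kappa_r(T,\Omega)\le Cm$.*

*(b) Let $\rho<\rho_r^*$. For all sufficiently large $n$ and $m$, there are a problem $(M,a,b)$ with squared-distance cost on the real line and a constant $c>0$ such that the optimal plans $T^\eta$ satisfy*

$$\kappa_r(T^\eta,\Omega)\ge c\,e^{1/\eta}$$

*for every $\eta>0$ and every scheme of density at most $\rho$. If $n=m$, both marginals can be taken uniform.*

*Remark* 3.3. The proof of (b) uses only that $L$ has at most $r$ negative eigenvalues and rank less than $n$. The rank-two secant term of SPLR has at most one negative eigenvalue. It therefore needs density at least $1/3$ in the worst case, whereas the threshold for a general rank-two term is $5/27$.

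### 3.3. Magnitude-based schemes

Let $\Omega_{\rm row}(\rho)$ keep the $\lfloor\rho m\rfloor$ largest entries of each row of $T$. Let $\Omega^*(\rho)$ be the SPLR scheme, which keeps the $\lfloor\rho n(m-1)\rfloor$ largest entries of $\tilde T$ together with its first row and column.

**Theorem 3.4.** *Let $0<\rho<1$ and $r\ge1$.*

*(a) If $\rho>1/(r+1)$, then for every $T>0$,*

$$\kappa_r(T,\Omega_{\rm row}(\rho))\le2+\frac2{1-(\rho(r+1))^{-1/2}}.$$

*(b) If $\rho<1/(r+1)$ and $n=m$ is large, then some problem has $\kappa_r(T^\eta,\Omega_{\rm row}(\rho))\to\infty$ as $\eta\to0$.*

*(c) If $n=m$ and $r\le(1-\sqrt\rho)n/2-2$, then some problem has $\kappa_r(T^\eta,\Omega^*(\rho))\to\infty$ as $\eta\to0$.*

*The problems in (b) and (c) have uniform marginals and squared-distance cost on the line.*

### 3.4. Summary

The critical densities for a problem-independent condition number are as follows.

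| Entries kept | $r=1$ | $r=2$ | $r=3$ | General $r$ |
|---|---|---|---|---|
| Largest overall | $1$ | $1$ | $1$ | $1$ |
| Largest in each row | $1/2$ | $1/3$ | $1/4$ | $1/(r+1)$ |
| Best possible | $1/3$ | $5/27$ | $1/8$ | $\rho_r^*\sim3/(8r)$ |

The best scheme gains by choosing $\Omega$ and $L$ together. It may delete very large entries, provided that they lie in a region that one rank-one term can repair.

## 4. The Landmark Sparsification Method

### 4.1. Overview

We embed $V$ in Euclidean space, spend one unit of rank on each of $k$ landmarks, and keep the pairs that are far from all landmarks relative to their own length. Two small reserves, $h$ entries per row and $t$ units of rank, remove the dependence on the dimension. Set

$$K=180,\qquad\Lambda=5+\frac{8K^2m}{(h+1)(t+1)}.$$

**Algorithm 1** Landmark sparsification

**Input:** $T>0$ and integers $k\ge1$, $t\ge0$, $0\le h<m$.

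1. Let $\Omega_h$ contain the positions of the $h$ largest entries of each row.
2. Compute the pseudometric $d$ in (4).
3. Choose at most $k$ landmarks $Z$ by Theorem 4.1, and set $\Omega=\Omega_h\cup\Omega_Z$.
4. Set $L=-H^{1/2}(H^{-1/2}H_\Omega H^{-1/2}-\Lambda I)_+H^{1/2}$, where $(\cdot)_+$ is the positive part of a symmetric matrix.

**Output:** $\Omega$ and $L$.

### 4.2. Capping and embedding

Form $W$ from $T$ by lowering each entry in $\Omega_h$ to the $(h+1)$-th largest value of its row. Let $u_v$ be the row or column sum of $W$ at $v\in V$, and define

$$(Rz)_i=u_i^{-1}\sum_jW_{ij}z_j,\qquad(Rz)_j=u_j^{-1}\sum_iW_{ij}z_i.$$

The operator $R$ is self-adjoint for $\langle z,z'\rangle_u=\sum_vu_vz_vz'_v$. Since $W>0$, its eigenvalues satisfy $1=\lambda_0>\lambda_1\ge\dots\ge-1$. Take orthonormal eigenfunctions $\varphi_l$, with $\varphi_0$ constant, and put

$$\Phi_v=\Big(\frac{\lambda_l\,\varphi_l(v)}{\sqrt{1-\lambda_l}}\Big)_{l\ge1},\qquad d(v,v')=\|\Phi_v-\Phi_{v'}\|.\tag{4}$$

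### 4.3. Landmarks

**Theorem 4.1.** *For every pseudometric $d$ on $V$ and every $k\ge1$, there is a set $Z\subseteq V$ with $1\le|Z|\le k$ such that*

$$\Omega_Z=\big\{(i,j):\max\{d(i,Z),d(j,Z)\}>K\,d(i,j)\big\}$$

*has density at most $\rho_k^*$.*

### 4.4. Low-rank terms

**Theorem 4.2.** *The output of Algorithm 1 satisfies $|\Omega|\le\rho_k^*nm+hn$, $\operatorname{rank}L\le k+t$, and*

$$\tfrac12H\preceq H_\Omega+L\preceq\Lambda H.$$

The fraction $\rho_k^*$ in Theorem 4.1 cannot be lowered for any value of $K$. Otherwise the proof of Theorem 4.2 with $h=t=0$ would contradict Theorem 3.2(b).

## 5. Convergence Analysis

Above the threshold, model (1) supports a local convergence rate that does not depend on the problem.

**Corollary 5.1.** *Fix $r\ge1$ and $0<\delta\le1$, and let $x^*$ minimize $f$. There are matrices $B(x)$ of the form (1), with density at most $(1+\delta)\rho_r^*$ and $\operatorname{rank}L\le r$, such that the update $x^+=x-\frac12B(x)^{-1}\nabla f(x)$ satisfies*

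$$\|x^+-x^*\|_{H(x^*)}\le\big(1-\delta^2/C+o(1)\big)\|x-x^*\|_{H(x^*)}\qquad\text{as }x\to x^*.$$

The neighborhood in which this rate applies may depend on the problem.

## 6. Conclusion

We have found the exact density at which a rank-$r$ term can compensate for Hessian sparsification, and have shown that neither magnitude-based rule attains it.

These results describe what model (1) can represent. The lower bounds concern conditioning and are not iteration lower bounds for SPLR. Algorithm 1 uses dense eigendecompositions, and our unoptimized constant $C$ is about $10^7$, so it is not yet a practical solver. Two questions remain open: whether a comparable pair $(\Omega,L)$ can be found for the cost of a few gradient evaluations, and whether an absolute bound holds at density exactly $\rho_r^*$.

## A. Proofs of Theorems

### A.1. Technical Lemmas

A family of sets is *laminar* if any two of its members are nested or disjoint.

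**Lemma A.1.** *Let $\mathcal F$ be a laminar family on an $N$-point set $X$, and let $r\ge1$. There is $Z\subseteq X$ with $1\le|Z|\le r$ such that at most $\rho_r^*N^2$ ordered pairs lie inside a member of $\mathcal F$ disjoint from $Z$.*

*Proof.* **Step 1: paths.** Enlarging $\mathcal F$ only increases the count. We may therefore assume that $\mathcal F$ is a binary tree with root $X$ and singleton leaves.

Let $\mu(A)=\gamma|A|$, with $\gamma>0$ chosen below. Give a leaf $A$ the weight $\mu(A)^2$, and give a node with children $A_1,A_2$ the weight $2\mu(A_1)\mu(A_2)$. The subtree of $A$ then has total weight $\mu(A)^2$. The count in the lemma is $\gamma^{-2}$ times the total weight of the nodes disjoint from $Z$.

Let $p(A)$ be the largest weight of a path from $A$ down to a leaf. Then

$$p(A)\ge\tfrac23\mu(A)^2.\tag{5}$$

This is clear for leaves. For children of masses $\mu_1\ge\mu_2$, induction gives $p(A)\ge2\mu_1\mu_2+\frac23\mu_1^2\ge\frac23(\mu_1+\mu_2)^2$.

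Link each internal node to one child maximizing $p$. The links partition the tree into paths ending at leaves, with weights $p_1\ge p_2\ge\cdots>0$. Let $Z$ consist of the leaves of the first $r$ paths. If there are at most $r$ paths, we are done. Otherwise, choose $\gamma$ so that $p_{r+1}=2/3$. It suffices to prove that $\sum_{l>r}p_l\le\rho_r^*\mu(X)^2$.

**Step 2: a superadditive function.** For $y\ge0$ with fractional part $\{y\}$, define

$$\chi(y)=\{y\}(1-\{y\}),\qquad\psi(y)=y-\frac{\chi(y)}{2\lfloor y\rfloor+1}.$$

For each integer $q\ge0$, we have $\psi(y)=(y^2+q(q+1))/(2q+1)$ on $[q,q+1]$.

The difference $\chi(y)+\chi(y')-\chi(y+y')$ equals either $2\{y\}\{y'\}$ or $2(1-\{y\})(1-\{y'\})$, so it is nonnegative. Since $2\lfloor y\rfloor+1$ is nondecreasing, it follows that $\psi(y)+\psi(y')\le\psi(y+y')$. Also,

$$\psi(y)\le\tfrac23r+\rho_r^*y^2.\tag{6}$$

Indeed, (6) holds at integers by the definition of $\rho_r^*$, and both sides are affine in $y^2$ between consecutive integers.

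**Step 3: induction.** The links also partition the subtree of any node $A$ into paths. Let $F(A)$ be the sum of $\min\{\text{weight},2/3\}$ over these paths. Let $G(A)\ge F(A)$ be the same sum with the term of the path through $A$ replaced by $2/3$. For an internal node, with the children in either order,

$$G(A)=F(A_1)+F(A_2)+\tfrac23-\max_{l=1,2}\min\{p(A_l),\tfrac23\}\le G(A_1)+F(A_2).\tag{7}$$

We claim that $F(A)\le\psi(\mu(A))$ always, and that $G(A)\le\psi(\mu(A))$ when $\mu(A)\ge1$.

- If $\mu(A)<1$, then $F(A)\le\mu(A)^2=\psi(\mu(A))$.
- If $1\le\mu(A)\le2$, then (5) gives $G(A)\le\frac23+\frac13\mu(A)^2=\psi(\mu(A))$.
- If $\mu(A)>2$ and $A$ is a leaf, then $G(A)=2/3\le\psi(\mu(A))$.
- Otherwise, the larger child $A_1$ has mass above one, and the claim follows from (7), induction and superadditivity.

Finally, $F(X)=\frac23r+\sum_{l>r}p_l$, so (6) completes the proof. ∎

A hierarchy of partitions of a metric space may have to separate very close points. The next proof exchanges each such pair for a nearby pair that the hierarchy joins earlier than necessary. The exchange is a bijection, so the constant $\rho_r^*$ is preserved.

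**Lemma A.2.** *Every $N$-point pseudometric space $(X,d)$ has a subset $Z$ with $1\le|Z|\le r$ such that at most $\rho_r^*N^2$ ordered pairs $(v,w)$ satisfy*

$$\min\{d(v,Z),d(w,Z)\}>89\,d(v,w).\tag{8}$$

*Proof.* **Step 1: partitions.** Take $\theta_0>0$ smaller than every positive distance, and let $\theta_l=10^l\theta_0$. Let $\mathcal P_0$ partition $X$ into classes of points at distance zero.

Given $\mathcal P_{l-1}$, call two of its cells adjacent if they contain points at distance at most $\theta_l$. Each cell is adjacent to itself. Call an ordered pair of points *$l$-near* if their cells are adjacent. Build $\mathcal P_l$ by repeating the following operation until no cells remain:

> Choose a remaining cell whose remaining neighbors contain the largest total number $D$ of points. Merge all cells within two steps of it in the remaining graph into a new cell $A$, and remove them.

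Two points of $A$ are joined by a chain of at most five old cells. Since $5\cdot8\theta_{l-1}+4\theta_l=8\theta_l$, induction shows that the cells of $\mathcal P_l$ have diameter at most $8\theta_l$. Stop at a level $l\ge1$ with $\theta_l\ge\operatorname{diam}X$, where every pair is near.

**Step 2: exchanges.** At the moment $A$ is formed, count the $l$-near ordered pairs of remaining points that have at least one point in $A$. At most $|A|D$ of them have their first point in $A$. In the others, the second point cannot be among the $D$ points neighboring the chosen cell, so there are at most $(|A|-D)D$ of these. The total is at most $2|A|D-D^2\le|A|^2$.

Consequently, the counted pairs with exactly one point in $A$ can be matched injectively to pairs in $A\times A$ that are not $l$-near. These matchings are disjoint for different cells $A$, and together they cover every $l$-near pair separated by $\mathcal P_l$. Let $\sigma_l$ be the permutation of $X\times X$ that exchanges matched pairs and fixes all others. It has three properties.

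1. It fixes every pair inside a cell of $\mathcal P_{l-1}$.
2. It maps each $l$-near pair into $A\times A$, for some $A\in\mathcal P_l$ containing one of the pair's points.
3. If it moves a pair that is not $l$-near, then that pair lies inside some $A\in\mathcal P_l$, and its image is an $l$-near pair with one point in $A$.

Let $\pi=\cdots\circ\sigma_2\circ\sigma_1$.

**Step 3: displacement.** We claim that, for each $e=(v,w)$, the pair $\pi(e)$ lies inside a cell all of whose points are within $89\,d(v,w)$ of the set $\{v,w\}$.

If $d(v,w)=0$, take the cell of $\mathcal P_0$ containing $e$. Otherwise, let $l\ge1$ be the first level at which $e$ is near or is moved.

Suppose that $e$ is $l$-near. By the minimality of $l$ and the choice of $\theta_0$, we have $d(v,w)>\theta_{l-1}$. By properties 2 and 1, $\pi(e)$ lies in a cell that contains $v$ or $w$ and has diameter at most $80\theta_{l-1}$, as required.

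Suppose instead that $e$ is not $l$-near, so that $d(v,w)>\theta_l$. Take $A$ from property 3. The pair $\sigma_l(e)$ is $l$-near, hence $(l+1)$-near. Thus $\pi(e)$ lies in a cell $A'\in\mathcal P_{l+1}$ containing a point of $\sigma_l(e)$. Because the partitions are nested, $d(A,A')\le\theta_l$. Every point of $A'$ is therefore within $8\theta_l+\theta_l+80\theta_l$ of $v$. This proves the claim.

Apply Lemma A.1 to the family of all cells. If $e$ satisfies (8), then $\pi(e)$ lies inside a cell disjoint from $Z$. Since $\pi$ is a bijection, the bound follows. ∎

**Lemma A.3.** *If $\Lambda\ge1$ and $E_\Omega\le\Lambda E$ on a subspace of codimension at most $r$, then the matrix $L$ in step 4 of Algorithm 1 has rank at most $r$, and $\frac12H\preceq H_\Omega+L\preceq\Lambda H$.*

*Proof.* By (2), all eigenvalues of $H^{-1/2}H_\Omega H^{-1/2}$ are at least $1/2$. By the min–max principle, at most $r$ of them exceed $\Lambda$. Adding $L$ lowers these to $\Lambda$ and leaves the others unchanged. ∎

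For the lower bounds, let $s_0,s_1,s_2,\ldots=0,1,3,4,9,\ldots$ be the nonnegative integers with no digit 2 in base three, and call them *sites*. A *block of level $l\ge0$* is a set $\{s_k:p2^l\le k<(p+1)2^l\}$ with $p\ge0$ an integer. It has diameter $(3^l-1)/2$ and lies at distance at least $(3^l+1)/2$ from every other site.

A *Cantor instance* places the rows and columns on sites so that every occupied site has both a row and a column. The cost is the squared distance, and $a$ is uniform. The vector $b$ divides the $a$-mass $\nu_s$ of each site $s$ equally among the columns there. A block is *deficient* if it contains a row $i$ and a column $j$ with $(i,j)\notin\Omega$.

**Lemma A.4.** *For every Cantor instance there are constants $c_0,c>0$, independent of $\eta$ and $\Omega$, such that:*

*(a) $c_0e^{-M_{ij}/\eta}\le T^\eta_{ij}\le e^{-M_{ij}/\eta}$;*

*(b) if there are $r+1$ disjoint deficient blocks, none containing column $m$, then $\kappa_r(T^\eta,\Omega)\ge c\,e^{1/\eta}$.*

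*Proof.* (a) The entropic plan from $\nu$ to itself is unique and hence symmetric, so it has the form $y_sy_{s'}e^{-(s-s')^2/\eta}$ with $y>0$. Its diagonal gives $y_s\le1$, and its row sums then give $y_s\ge\nu_s/n$. For $i$ at $s$ and $j$ at $s'$, the matrix with entries

$$\frac{a_i}{\nu_s}\frac{b_j}{\nu_{s'}}\,y_sy_{s'}e^{-M_{ij}/\eta}$$

has marginals $a,b$ and the optimal product form, so it equals $T^\eta$. Take $c_0=\min_{i,j}a_ib_j/n^2$.

(b) Let $A_0,\dots,A_r\subseteq V$ be the sets of rows and columns in the blocks. Let $w_k\le1$ be the value of a deleted entry inside $A_k$, and let $\operatorname{cut}(A_k)$ be the sum of the entries with exactly one index in $A_k$. Every cost leaving a block exceeds every cost inside it by at least one. Hence (a) gives

$$w_k\ge\Gamma\operatorname{cut}(A_k),\qquad\Gamma=c_0e^{1/\eta}/(nm).$$

Fix $B$ as in Definition 3.1. Since $L$ has at most $r$ negative eigenvalues, some nonzero $z=\sum_k\zeta_k\mathbf 1_{A_k}$ corresponds to a vector $x$ with $x^TLx\ge0$. By (2), $E(z)\le2\sum_k\zeta_k^2\operatorname{cut}(A_k)$, and

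$$\eta\,x^TBx\ge2\sum_k\zeta_k^2(w_k+\eta\tau)\ge(1+\eta\tau)\,\Gamma E(z).$$

Thus $\lambda_{\max}(H^{-1}B)\ge(1+\eta\tau)\Gamma$.

Since $\operatorname{rank}L\le r<n$, some nonzero $x$ supported on the rows has $Lx=0$. For this vector, $\eta x^THx=\eta x^TH_\Omega x=\|x\|^2/n$. Hence $\lambda_{\min}(H^{-1}B)\le1+n\eta\tau$, and $\kappa(B,H)\ge\Gamma/n$. ∎

### A.2. Proof of Theorem 4.1

Let $X$ contain $m$ copies of each row and $n$ copies of each column, so that $N=2nm$. Apply Lemma A.2 with $r=k$, and regard $Z$ as a subset of $V$. Call a pair *bad* if it satisfies (8). View $\Omega_Z$ as a bipartite graph on $V$.

If $(i,j)\in\Omega_Z$, then both $d(i,Z)$ and $d(j,Z)$ exceed $179\,d(i,j)$. Thus $(i,j)$ and $(j,i)$ are bad.

Next, suppose that $v$ and $v'$, possibly equal, have a common neighbor $w$. With $\ell=\max\{d(v,w),d(v',w)\}$, we have $d(w,Z)>179\ell$. Both $d(v,Z)$ and $d(v',Z)$ then exceed $178\ell\ge89\,d(v,v')$, so $(v,v')$ is bad.

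It follows that a nonisolated row $i$ forms bad pairs with at least

$$\max_{j\sim i}\deg j\ \ge\ \sum_{j\sim i}\frac{\deg j}{\deg i}$$

rows, and likewise for columns. Counting copies and using the arithmetic–geometric mean inequality gives

$$4n^2m^2\rho_k^*\ge\sum_{(i,j)\in\Omega_Z}\Big(2nm+m^2\frac{\deg j}{\deg i}+n^2\frac{\deg i}{\deg j}\Big)\ge4nm\,|\Omega_Z|.\qquad∎$$

### A.3. Proof of Theorem 4.2

The bound on $|\Omega|$ follows from Theorem 4.1. Each row of $W$ attains its maximum at least $h+1$ times, so $W_{ij}/u_i\le1/(h+1)$. Therefore

$$\sum_{l\ge0}\lambda_l^2=\operatorname{tr}R^2=2\sum_{i,j}\frac{W_{ij}^2}{u_iu_j}\le\frac{2m}{h+1}.\tag{9}$$

Applying the identity $\sum_{i,j}W_{ij}(z_i-z_j)^2=\langle z,(I-R)z\rangle_u$ to each $\varphi_l$ gives

$$\sum_{i,j}W_{ij}\,d(i,j)^2=\sum_{l\ge1}\lambda_l^2\le\frac{2m}{h+1}.\tag{10}$$

Write an arbitrary function as $z=\bar z+\sum_{l\ge1}\xi_l(1-\lambda_l)^{-1/2}\varphi_l$, with $\bar z$ constant. The same identity, together with $W\le T$ and $1-\lambda_l\le2$, yields

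$$\|\xi\|^2\le E(z),\qquad\|z-Rz\|_u^2\le2\|\xi\|^2,\qquad(Rz)_v=\bar z+\langle\Phi_v,\xi\rangle.\tag{11}$$

Let $\Delta_v$ be the sum of the entries of $T$ outside $\Omega$ in row or column $v$. Since $T=W$ outside $\Omega_h$, we have $\Delta_v\le u_v$. By (2),

$$E_\Omega(z)\le E(z)+\sum_v\Delta_vz_v^2.\tag{12}$$

Let $\hat v$ be a landmark nearest to $v$, and define

$$Q=\sum_v\Delta_v(\Phi_v-\Phi_{\hat v})(\Phi_v-\Phi_{\hat v})^T.$$

Pairs outside $\Omega$ are outside $\Omega_Z$, so (10) implies

$$\operatorname{tr}Q=\sum_{(i,j)\notin\Omega}W_{ij}\big(d(i,Z)^2+d(j,Z)^2\big)\le\frac{4K^2m}{h+1}.$$

Now impose at most $k+t$ linear conditions on $z$: that $Rz$ vanishes on $Z$, and that $\xi$ is orthogonal to the $t$ leading eigenvectors of $Q$ (or to all of them, if there are fewer). Then $(Rz)_v=\langle\Phi_v-\Phi_{\hat v},\xi\rangle$, so

$$\sum_v\Delta_v(Rz)_v^2=\xi^TQ\xi\le\frac{\operatorname{tr}Q}{t+1}\|\xi\|^2.$$

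Combining this with (11), we obtain

$$\sum_v\Delta_vz_v^2\le2\|z-Rz\|_u^2+2\xi^TQ\xi\le(\Lambda-1)E(z).$$

By (12), $E_\Omega\le\Lambda E$ on this subspace. Lemma A.3 completes the proof. ∎

### A.4. Proof of Theorem 3.2

**(a)** Apply Theorem 4.2 with

$$t=\lfloor\delta r/4\rfloor,\qquad k=r-t,\qquad h=\lfloor\delta\rho_r^*m/2\rfloor.$$

If $t=0$, then $\rho_k^*=\rho_r^*$. Otherwise $r\ge4/\delta$, and (3) gives

$$\frac{\rho_k^*}{\rho_r^*}\le\frac1{(1-\delta/4)(1-\delta/144)}\le\frac1{1-\delta/3}\le1+\frac\delta2.$$

In both cases the density is at most $(1+\delta)\rho_r^*$.

By (3), $m/(h+1)\le6r/\delta$. Also, $r/(t+1)\le\min\{r,4/\delta\}$. Hence

$$\kappa_r(T,\Omega)\le2\Lambda\le C\delta^{-1}\min\{r,\delta^{-1}\},\qquad C=10+384K^2.$$

For the second statement, take $k=r$ and $h=t=0$.

**(b)** Let $q$ attain the maximum defining $\rho_r^*$. Choose $l$ so large that

$$\rho':=\rho_r^*-\frac r{3q^24^l}>\max\{\rho,0\},$$

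and put $S=q2^l$. Spread the first $n-1$ rows and the first $m-1$ columns as evenly as possible over $s_0,\dots,s_{S-1}$. Place row $n$ and column $m$ at $s_S$. If $n=m$, use the same placement for rows and columns, which makes $b$ uniform.

Consider only blocks of level at most $l$ among the first $S$ sites. The inclusion-minimal deficient blocks are disjoint. By Lemma A.4, it suffices to show that there are more than $r$ of them whenever $\Omega$ has density at most $\rho$.

Suppose that there are at most $r$, and mark one site in each. Every deficient block then contains a mark. There are $q4^l$ ordered pairs of sites that share a block. A given mark lies in the smallest common block of exactly

$$1+\sum_{p=1}^l2\cdot4^{p-1}=\frac{2\cdot4^l+1}3$$

of these pairs. Hence at least $q4^l-r(2\cdot4^l+1)/3=\rho'S^2$ ordered pairs of sites lie in a block without a mark. All entries belonging to these pairs are kept, so

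$$|\Omega|\ge\rho'S^2\Big\lfloor\frac{n-1}S\Big\rfloor\Big\lfloor\frac{m-1}S\Big\rfloor\ge\rho'(n-S)(m-S)>\rho nm$$

for large $n$ and $m$. This is a contradiction. ∎

### A.5. Proof of Theorem 3.4

**(a)** Let $h=\lfloor\rho m\rfloor$, $\Omega=\Omega_h$ and $\sigma=(\rho(r+1))^{-1/2}<1$. The spectrum of $R$ is symmetric about zero because the underlying graph is bipartite. By (9), the squares of its positive eigenvalues sum to at most $1/\rho$, so at most $r$ eigenvalues exceed $\sigma$. On the orthogonal complement of their eigenfunctions,

$$\sum_v\Delta_vz_v^2\le\|z\|_u^2\le\frac{E(z)}{1-\sigma}.$$

Apply (12) and Lemma A.3 with $\Lambda=1+(1-\sigma)^{-1}$.

In the remaining parts, row $i$ and column $i$ share a site and are called point $i$.

**(b)** Spread the first $n-1$ points evenly over $s_0,\dots,s_r$, and place point $n$ at $s_{r+1}$. For large $n$, each of the first $r+1$ sites has more than $\rho n$ columns, so each is a deficient block of level zero. Lemma A.4 applies.

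**(c)** Place the first $p=\lceil\sqrt\rho\,n\rceil$ points at $s_0$, and the others, one per site and in order, at $s_2,s_3,\dots$. The hypothesis gives $n-p-1\ge2r+2$. Thus the blocks $\{s_{2k},s_{2k+1}\}$ for $1\le k\le r+1$ are fully occupied and contain neither point $1$ nor point $n$.

Once $e^{-1/\eta}<c_0$, Lemma A.4(a) shows that the $p^2\ge\rho n^2$ entries within $s_0$ exceed every entry joining distinct sites. The scheme $\Omega^*(\rho)$ then keeps no entry joining distinct sites outside the first row and column. All $r+1$ blocks are deficient, and Lemma A.4(b) applies. ∎

### A.6. Proof of Corollary 5.1

Construct $B=B(x)$ from $H=H(x)$ as in Section A.4(a). Then $\frac12H\preceq B\preceq\Lambda H$ with $2\Lambda\le C\delta^{-2}$. The matrix $I-\frac12B^{-1}H$ is self-adjoint in the $H$-inner product, and its spectrum lies in $[0,1-\delta^2/C]$.

As $x\to x^*$, we have $\nabla f(x)=H(x-x^*)+o(\|x-x^*\|)$, where $H$ multiplies the vector $x-x^*$. Moreover, $B^{-1}\preceq2H^{-1}$ stays bounded, so

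$$x^+-x^*=\big(I-\tfrac12B^{-1}H\big)(x-x^*)+o(\|x-x^*\|).$$

Since $H\to H(x^*)\succ0$, the claim follows. ∎
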